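# A short proof of convergence for regularized distributed solution of the Optimal Power Flow problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Devane and Lestas showed that a regularized dual decomposition of the relaxed Optimal Power Flow (OPF) problem converges in continuous time, using LaSalle's invariance principle and a perturbation analysis of the regional problems. We give a short, self-contained proof that needs neither tool. Its setting is theirs: convex costs and feasible sets, a positive regularization weight, solvable regional problems, and the existence of an equilibrium. The proof subtracts the optimal value of the regional problems from a multiple of the squared distance to an equilibrium, which gives a strict Lyapunov function. Under the same assumptions, this function also bounds the primal residual by a multiple of $t^{-1/2}$, and proves convergence of the discrete algorithm for nonsummable step sizes below an explicit threshold.**

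***Index Terms*— distributed optimization, dual decomposition, Lyapunov functions, power systems**

## I. INTRODUCTION

The Optimal Power Flow (OPF) problem asks for the cheapest way to meet the loads of an electrical network within its operating limits [1], and it admits a convex semidefinite relaxation [2]. When several operators share a network, dual decomposition lets each of them optimize its own region against prices on the tie-lines. The regional objectives need not be strictly convex in the tie-line quantities, however, so the prices may converge while neighboring regions continue to disagree.

Devane and Lestas [3], [4] remove this difficulty with a quadratic penalty centered at local auxiliary variables. Their main result [4, Theorem 1] states that, in continuous time, the dual and auxiliary variables approach the equilibrium set and the primal residual tends to zero. The proof, sketched in [4], uses LaSalle's principle for the first assertion and a perturbation argument modeled on [5] for the second. Related proximal schemes were analyzed by Lin and Shroff [6], in continuous and discrete time, and by Goldsztajn and Paganini [7], who prove smoothness of the regularized Lagrangian and global convergence of its saddle dynamics. The shortest treatment of such dynamics known to us is that of You and Mallada [8] (see also [9]). It again passes through LaSalle's principle, and refers to [7] for the properties of the proximal case. Limit sets of general saddle dynamics are characterized in [10].

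In this paper, we prove both assertions at once and without analyzing any invariant set. We assume, as [4] does, that the problem is convex, the regional minima are attained, and an equilibrium exists. We take the regularization weight to be positive, since the theorem is false for negative weights. The idea is that the squared distance to an equilibrium dissipates the motion of the auxiliary variables, while the optimal value of the regional problems changes at the squared dual speed minus the squared auxiliary speed. A weighted difference of the two therefore dissipates both motions.

Several ingredients are classical. The squared distance goes back to [11], and Steps 1 and 2 below reprove standard facts about proximal maps and optimal values [12], [13]. Recentering at a limit point, as in Step 4, is also used in [8]. Correcting a weak Lyapunov function by an auxiliary one is an idea of Matrosov, developed for optimization dynamics in [14]. A different strict Lyapunov function for saddle dynamics, under stronger convexity assumptions, appears in [15], and Zhang and Luo [16] subtract a regularized dual value in their potential for a nonconvex discrete method. Our contribution is the particular function (11) and the proof it gives.

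Section II sets up the problem and the algorithm. Section III proves the theorem and draws two further consequences from the proof. Section IV gives two examples, and Section V concludes.

## II. DISTRIBUTED ALGORITHMS

We work with the model of [4], in which regions $\mathcal I$ are joined by tie-lines and each tie-line is represented by a dummy bus in both adjacent regions. We need only the following notation.

- The variable $W=(W^{\mathcal I})_{\mathcal I}$ collects the positive semidefinite matrices of the regions. It ranges over the product $\mathcal R$ of their feasible sets.
- The function $F(W)$ is the total generation cost, a sum of regional costs.
- The linear map $\mathbf T_{\mathcal I\mathcal J}(W^{\mathcal I})\in\mathbb R^3$ lists the active power, reactive power and signed squared voltage magnitude at the dummy bus of $\mathcal I$ facing $\mathcal J$. These vectors are stacked to form $\mathbf T(W)$.
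- The matrix $A$ adds the two blocks belonging to each tie-line: $(Ax)_{\mathcal I\mathcal J}=x_{\mathcal I\mathcal J}+x_{\mathcal J\mathcal I}$ for neighbors $\mathcal J<\mathcal I$. Thus $AA^T=2I$, and the tie-line mismatch is $\mathbf U(W)=A\mathbf T(W)$.
- The primal residual is $\Delta(W)=\|\mathbf U(W)\|_\infty$. All other vector norms are Euclidean.

The relaxed OPF problem is

$$\underset{W\in\mathcal R}{\text{minimize}}\ \ F(W)\qquad\text{subject to}\qquad \mathbf U(W)=0. \tag{1}$$

Let $p=(\lambda,z)$ collect the dual and auxiliary variables, and let $\rho$ be the regularization weight. The regional objectives of [4] add up to

$$\Phi(W,p)=F(W)+\lambda\cdot A\mathbf T(W)+\frac{\rho}{2}\|\mathbf T(W)-z\|^2 . \tag{2}$$

Solving all the regional problems is therefore the same as minimizing $\Phi(\cdot,p)$ over $\mathcal R$. Let $W(p)$ be any choice of minimizer, and put

$$L(p)=\Phi(W(p),p),\qquad x(p)=\mathbf T(W(p)),$$

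$$a(p)=Ax(p),\qquad b(p)=\rho\,(x(p)-z),\qquad v(p)=(a(p),b(p)).$$

The regularized algorithm [4, Algorithm 2], with step sizes $\alpha_n$, is then

$$W_{n+1}=W(p_n),\qquad p_{n+1}=p_n+\alpha_n v(p_n). \tag{3}$$

It stops once $\Delta(W_{n+1})$ is within a given tolerance.

## III. GUARANTEED CONVERGENCE RESULT

The continuous-time system [4, (2)–(3)], with gain $\kappa>0$, is

$$\dot\lambda=\kappa\,a(p),\qquad \dot z=\kappa\,b(p), \tag{4}$$

and its equilibrium set is $E^\rho=\{p: v(p)=0\}$. The standing assumptions of [4] are as follows.

- **(A1)** The set $\mathcal R$ and the function $F$ are convex.
- **(A2)** For every $p$, the minimum of $\Phi(\cdot,p)$ over $\mathcal R$ is attained.¹
- **(A3)** The set $E^\rho$ is nonempty.

Without (A2) the system is undefined, and without (A3) there is nothing to converge to. We check after the proof that (A3) says exactly that (1) has a solution and a Lagrange multiplier. The hypothesis written $\rho\neq0$ in [4] must be read as $\rho>0$, as Section IV-A shows.

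*Theorem 1:* Let $\rho>0$ and assume (A1)–(A3). From every initial state, (4) has a unique solution $p(t)$ on $[0,\infty)$, and this solution has the following properties.

1) *Dual/auxiliary convergence:* $p(t)$ converges to a point of $E^\rho$ as $t\to\infty$.
2) *Primal residual convergence:* $\Delta(W(p(t)))\to0$ as $t\to\infty$.

*Proof:* Given two states $p$ and $p'$, we mark quantities evaluated at $p'$ with a prime, and write $\delta x=x'-x$, $\delta p=p'-p$, and so on.

*Step 1: the vector field.* For $0<s\le1$, compare the minimizer $W$ of $\Phi(\cdot,p)$ with $W+s(W'-W)\in\mathcal R$. Using convexity of $F$, dividing by $s$ and letting $s\to0$, we get

$$F(W')-F(W)+(A^T\lambda+b)\cdot\delta x\ \ge\ 0. \tag{5}$$

Adding the same inequality with $p$ and $p'$ exchanged gives

$$A^T\delta\lambda\cdot\delta x+\delta b\cdot\delta x\ \le\ 0. \tag{6}$$

Substitute $\delta b=\rho(\delta x-\delta z)$ in (6) and apply the Cauchy–Schwarz inequality to obtain

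$$\|\delta x\|\le\|\delta z-A^T\delta\lambda/\rho\|. \tag{7}$$

So $x(p)$ does not depend on the choice of minimizer, and $v$ is globally Lipschitz. Hence (4) has a unique global solution. Substituting instead $\delta x=\delta z+\delta b/\rho$ in the second term of (6) gives

$$\delta p\cdot\delta v\ \le\ -\|\delta b\|^2/\rho. \tag{8}$$

*Step 2: the optimal value.* Expanding the right side of $L(p')\le\Phi(W,p')$ yields

$$L(p')-L(p)\ \le\ a\cdot\delta\lambda-b\cdot\delta z+\frac\rho2\|\delta z\|^2. \tag{9}$$

Exchanging $p$ and $p'$ yields

$$L(p')-L(p)\ \ge\ a'\cdot\delta\lambda-b'\cdot\delta z-\frac\rho2\|\delta z\|^2. \tag{10}$$

Since $v$ is continuous, these bounds agree to first order. Thus $L$ is differentiable, with $\nabla L=(a,-b)$.

*Step 3: a strict Lyapunov function.* For any $p_*\in E^\rho$, define

$$H(p)=\rho\|p-p_*\|^2-L(p)+L(p_*). \tag{11}$$

Since $v(p_*)=0$, inequality (9) based at $p_*$ shows that $H(p)\ge\frac\rho2\|p-p_*\|^2$. Along (4), inequality (8) for the pair $p_*,p$ and Step 2 give, respectively,

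$$\frac{d}{dt}\,\rho\|p-p_*\|^2\le-2\kappa\|b\|^2,\qquad \frac{d}{dt}L(p)=\kappa\|a\|^2-\kappa\|b\|^2 .$$

Subtracting, we find

$$\frac{d}{dt}H(p)\ \le\ -\kappa\|v(p)\|^2. \tag{12}$$

*Step 4: convergence.* By Step 3, $p(t)$ is bounded and $\int_0^\infty\|v(p(t))\|^2dt<\infty$. There are therefore times $t_k\to\infty$ at which $v(p(t_k))\to0$ and $p(t_k)$ tends to some point $\bar p$. Continuity of $v$ gives $\bar p\in E^\rho$, so we may take $p_*=\bar p$ in (11). Then $H(p(t))$ is nonincreasing and tends to zero along $t_k$. Hence $\frac\rho2\|p(t)-\bar p\|^2\le H(p(t))\to0$, which proves 1). Finally, $\Delta(W(p(t)))\le\|v(p(t))\|\to\|v(\bar p)\|=0$, which proves 2). ∎

The only outside results used are the Picard–Lindelöf and Bolzano–Weierstrass theorems. Some form of Step 1 is needed in the LaSalle approach too, to obtain continuity and dissipation. That approach must then invoke the invariance of limit sets and identify the trajectories on which the dissipation vanishes. Here both tasks are replaced by the trivial comparison $L(p')\le\Phi(W,p')$. The perturbation analysis of [4] is replaced by the single line (7).

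To interpret (A3), note that (5) holds for every $W'\in\mathcal R$, with $x'=\mathbf T(W')$. At $p_*\in E^\rho$ it says that $W_*=W(p_*)$, which is feasible for (1), minimizes $F+\lambda_*\cdot\mathbf U$ over $\mathcal R$. So $W_*$ solves (1) with multiplier $\lambda_*$. Conversely, take any such pair and put $p_*=(\lambda_*,\mathbf T(W_*))$. Then $W_*$ minimizes both the Lagrangian and the penalty in $\Phi(\cdot,p_*)$. By uniqueness of $x(p_*)$, we have $p_*\in E^\rho$.

Because (12) controls the whole vector field, it also addresses two matters raised in [4]. One is the rate of convergence. The other is convergence of the discrete algorithm, which is inferred there from the continuous-time result. Neither is needed for Theorem 1.

*Corollary 1:* Let $\rho>0$, assume (A1)–(A3), and define $H$ using any $p_*\in E^\rho$.

1) *Rate:* Every solution of (4) satisfies, for all $t>0$,
$$\Delta(W(p(t)))\le\sqrt{\frac{H(p(0))}{\kappa t}}.$$
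2) *Discrete convergence:* Suppose that $0<\alpha_n\le(7\rho+6+4/\rho)^{-1}$ and $\sum_n\alpha_n=\infty$. If (3) is run indefinitely, then $p_n$ converges to a point of $E^\rho$, $\Delta(W_n)\to0$, and $F(W_n)$ tends to the optimal value of (1). In particular, any positive tolerance is met after finitely many steps.

*Proof:* 1) By (8), $\|p(t+h)-p(t)\|$ is nonincreasing in $t$ for each $h>0$. Dividing by $h$ and letting $h\to0$ shows that $\|v(p(t))\|$ is nonincreasing. Integrating (12) then gives $\kappa t\|v(p(t))\|^2\le H(p(0))$.

2) From (7) and $\|A\|=\sqrt2$ we have $\|\delta x\|\le(1+\sqrt2/\rho)\|\delta p\|$. Hence

$$\|\delta v\|\le(\sqrt2+\rho)\|\delta x\|+\rho\|\delta z\|\le K\|\delta p\|,\qquad K=2\rho+3+2/\rho .$$

For one step $p'=p+\alpha v$, inequalities (8) and (10) give

$$\rho\|p'-p_*\|^2-\rho\|p-p_*\|^2\le-2\alpha\|b\|^2+\rho\alpha^2\|v\|^2,$$

$$L(p')-L(p)\ge\alpha\left(\|a\|^2-\|b\|^2\right)-\left(K+\frac\rho2\right)\alpha^2\|v\|^2 .$$

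The step size bound is $\alpha\le(2K+3\rho)^{-1}$, so subtraction yields $H(p')\le H(p)-\frac\alpha2\|v\|^2$. Thus $p_n$ is bounded and $\sum_n\alpha_n\|v(p_n)\|^2<\infty$. Since $\sum_n\alpha_n=\infty$, we have $v(p_n)\to0$ along a subsequence, and Step 4 applies unchanged. Lastly, $F(W(p))=L(p)-\lambda\cdot a-\|b\|^2/(2\rho)$ is continuous in $p$ and equals the optimal value of (1) on $E^\rho$. ∎

¹ This is automatic when $\rho>0$, $\mathcal R$ is closed, the cost functions are finite and convex, and the physical buses have finite voltage limits. The trace of $W^{\mathcal I}$ is the sum of the squared voltage magnitudes, and those at the dummy buses are, up to sign, entries of $\mathbf T(W)$. So $\|W\|\le C(1+\|\mathbf T(W)\|)$ on $\mathcal R$ for some constant $C$. As $F$ has an affine minorant, $\Phi(\cdot,p)$ is coercive on $\mathcal R$.

## IV. EXAMPLES

We first show that the sign condition on $\rho$ is necessary, and then illustrate the role of $L$ in (11).

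### A. A negative regularization weight

Consider any network with voltage limits at all buses, including the dummy buses, as in [4, Section IV-A]. Then $\|\mathbf T(W)\|\le B$ on $\mathcal R$ for some $B$, so every equilibrium has $\|z\|\le B$. If $\rho<0$, any solution of (4) satisfies

$$\frac12\frac{d}{dt}\|z\|^2=\kappa|\rho|\left(\|z\|^2-x\cdot z\right)\ge\kappa|\rho|\,\|z\|\left(\|z\|-B\right).$$

When $\|z(0)\|>B$, the norm of $z$ never decreases, and the solution cannot approach $E^\rho$.

### B. A scalar model

Take two abstract regions with zero cost and one scalar constraint $x_1+x_2=0$, where $x_1$ is fixed at $0$ and $x_2$ is free. Let $\rho=\kappa=1$ and $z_1(0)=0$, so that $z_1\equiv0$, and write $z$ for $z_2$. Then $x_2=z-\lambda$, and

$$\dot\lambda=z-\lambda,\qquad \dot z=-\lambda,\qquad L=\lambda z-\tfrac12\lambda^2 .$$

The squared distance $\lambda^2+z^2$ has derivative $-2\lambda^2$. This vanishes on the whole line $\lambda=0$, where the residual $|z|$ can be arbitrarily large, so a proof based on the distance alone needs a further argument. By contrast,

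$$H=\tfrac32\lambda^2-\lambda z+z^2\qquad\text{satisfies}\qquad \dot H=-(z-\lambda)^2-\lambda^2=-\|v\|^2 .$$

Thus (12) holds with equality in this model.

## V. CONCLUSIONS

We have given an elementary proof of the convergence theorem of Devane and Lestas for regularized dual decomposition of the relaxed OPF problem. It applies for any positive regularization weight, provided the problem is convex, the regional minima are attained and an equilibrium exists. One strict Lyapunov function takes the place of both the invariance principle and the perturbation analysis. The same function yields a residual bound of order $t^{-1/2}$ and a step size threshold for the discrete algorithm that depends only on $\rho$.
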